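# Steiner Trees in Unweighted Quasi-Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gröpl, Hougardy, Nierhoff and Prömel showed that a greedy algorithm for the Steiner tree problem has performance ratio $73/60$ in uniformly quasi-bipartite graphs, and that its worst case occurs already with unit edge lengths. We ask whether other algorithms can profit from unit lengths. We give a deterministic polynomial time algorithm with performance ratio $947/840<1.128$ for unweighted quasi-bipartite graphs, where the best previous ratio was $73/60>1.216$. The new ratio is below the integrality gap of the bidirected cut and hypergraphic relaxations, which is at least $8/7$ on these graphs. More generally, the algorithm approximates a minimum cardinality spanning set of a linearly represented $k$-polymatroid within $H(k)+\ln 2-4/3+O(1/k)$, where $H(k)$ is the $k$-th harmonic number. The analysis rests on a rank argument in a skew-symmetric matrix. An instance shows that $947/840$ is the exact ratio of the algorithm.

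**Keywords:** Approximation algorithms, Steiner tree problem, set cover, matroid parity, polymatroids.

## 1 Introduction

The Steiner tree problem asks for a shortest tree that connects a prescribed set $R$ of *terminals* in a graph $G=(V,E)$ with edge lengths. An instance is *quasi-bipartite* if no two non-terminals are adjacent. It is *uniformly quasi-bipartite* if, in addition, edges that share a non-terminal have equal length. It is *unweighted* if all lengths are 1.

For general graphs, the ratio $\ln 4+\varepsilon$ of Byrka, Grandoni, Rothvoß and Sanità [4] was recently lowered to 1.288 [16], while ratios below $96/95$ are NP-hard to achieve [6]. The standard reduction from vertex cover (cf. [1]) shows that even unweighted quasi-bipartite instances are APX-hard.

Gröpl, Hougardy, Nierhoff and Prömel [11] carried the analysis of the greedy set cover algorithm over to uniformly quasi-bipartite graphs and obtained the ratio $73/60$. Later work widened the scope of this number. It bounds the integrality gap of the hypergraphic relaxation on these graphs [5], and both results extend to all quasi-bipartite graphs [4, 10]. To our knowledge, no smaller ratio has been published even for unit lengths.

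The tight instance in [11] is an unweighted set cover instance in disguise. But for unweighted set cover with sets of size at most $k$, the greedy ratio $H(k)=1+\frac12+\dots+\frac1k$ can be beaten. Duh and Fürer [7] reached $H(k)-1/2$, and Fürer and Yu [8] reached $H(k)+\ln2-4/3+O(1/k)+\varepsilon$, which is about $H(k)-0.64$. This suggests a question: *does the advantage of unit weights survive when covering is replaced by connecting?* The set cover proofs follow alternating paths in the intersection graph of two solutions. Two Steiner trees have no such graph, since exchanges that are possible one at a time may close a cycle when performed together.

We show that the advantage does survive, with the full constant $4/3-\ln 2$. This yields the ratio $947/840<1.128$ for unweighted quasi-bipartite graphs. No comparison with the value of the bidirected cut or hypergraphic relaxation could prove such a ratio, because an unweighted quasi-bipartite example of Skutella has integrality gap $8/7>1.142$ for both [5, 14]. We do not improve the ratio for arbitrary lengths.

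Our algorithm finds small spanning sets in any linearly represented polymatroid whose elements have rank at most $k$. Its ratio $\rho(k)$ is at most $H(k)-1/2$ for $k\ge2$. It agrees with the set cover bound of [8] for odd $k$ and is slightly larger for even $k\ge 4$. The general bound for this problem is the greedy ratio $H(k)$ of Wolsey [21]. One special case is the unweighted minimum spanning subhypergraph problem with hyperedges of size at most $k+1$. Another is the unweighted minimum label spanning tree problem with at most $k$ edges per label, where the best ratio we know of is $H(k)-1/6$ [12].

Several ingredients are borrowed. The rule that a greedy choice must not force additional singletons is due to Duh and Fürer [7]. Fürer and Yu [8] combined it with the local search of Hurkens and Schrijver [13], which, without this rule, was extended to matroids in [15]. Matroid parity has been used for Steiner trees before [18], and the test of the singleton rule is essentially a case of a theorem of Szabó [19]. The new part is the analysis, in particular Lemmas 3.4 and 3.6, which take the place of the alternating paths.

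## 2 Algorithm `Safe-Greedy`

Let $G$ be connected, unweighted and quasi-bipartite. An edge between two terminals lies in some optimal tree, so we may contract it and add it to the solution afterwards. This does not increase the performance ratio. Hence we assume that $G$ is bipartite with classes $R$ and $S$, and we put $n:=\#R-1$. A tree with vertex set $R\cup X$ has $n+\#X$ edges. The task is therefore to find a smallest set $X\subseteq S$ that connects the terminals.

Let $W$ be the $n$-dimensional space of vectors in $GF(2)^R$ with coordinate sum zero. For $v\in S$, let $F_v$ consist of the vectors of $W$ that are supported on the neighbors of $v$. Then $X$ connects the terminals if and only if it is *spanning*, that is, $\sum_{v\in X}F_v=W$.

From now on, $W$ may be any $n$-dimensional space over a fixed finite field or the rationals. The $F_v$ may be any subspaces that together span $W$, given by bases $E_v$. We put $k:=\max_v\dim F_v$. This is a *linearly represented $k$-polymatroid*. Let $\mathbb N=\{0,1,\dots\}$. A vector $x\in\mathbb N^S$ is a *base* if $W$ has a basis consisting of $x_v$ vectors from $F_v$ for each $v$. The support of a base is spanning, and every spanning set contains the support of a base.

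Entries $x_v=1$ are the most wasteful ones. In a Steiner tree they correspond to non-terminals of degree two. Our algorithm avoids them as far as possible.

A *piece* $(v,j)\in S\times\mathbb N$ is a commitment to take $j$ vectors from $F_v$, without saying which. We call $j$ its *size*, and write $\|C\|$ for the total size of a multiset $C$ of pieces. For $s\in\mathbb N$ and $z\in\mathbb N^S$, the triple $(s,C,z)$ is *feasible* if $W$ has a basis made up of

- $s$ arbitrary vectors,
- $j$ vectors from $F_v$ for each piece $(v,j)\in C$,
- $z_v$ further vectors from $F_v$ for each $v\in S$, and
- any number of *pairs*, each consisting of two vectors from a common $F_v$.

Pieces of size 0 may be added or omitted at will. Since two vectors from $F_v$ can be declared a pair, we have:

$$\text{Lowering an entry of $z$ or the size of a piece by 2 preserves feasibility.}\tag{1}$$

Call $z$ *clean* if none of its entries equals 1. Let $\sigma$ be the least $s$ such that $(s,\emptyset,z)$ is feasible for some clean $z$. A *completion* of $C$ is a clean vector $z$ for which $(\sigma,C,z)$ is feasible. We call $C$ *safe* if it has a completion.

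Figure 1 shows the algorithm. We refer to the iterations of the For-loop as *phases*. Section 5 explains how safety is tested.

```
Input  subspaces F_v (v ∈ S) that span W
C ← ∅
For j = k, k−1, ..., 3:
    While one of the following moves leads to a safe multiset, make it:
        add:   insert a piece of size j into C
        swap:  (only if j is even) replace one piece of size j in C
               by two pieces of size j
Find a basis which shows that (σ, C, 0) is feasible
X ← the elements of S used by its pieces and pairs
Output  X, extended by at most σ elements to a spanning set
```

Figure 1: Algorithm `Safe-Greedy`.

## 3 Performance Analysis

For $i\ge3$ let $\delta_i:=1/i$ if $i$ is odd and $\delta_i:=1/(i+1)$ if $i$ is even. Put $\rho(0):=0$ and $\rho(j):=1+\sum_{i=3}^j\delta_i$ for $j\ge1$. For example,

$$\rho(7)=1+\frac13+\frac15+\frac15+\frac17+\frac17=\frac{212}{105}.$$

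For odd $k\ge3$ we have $\rho(k)=2H(k)-H(\frac{k-1}2)-\frac43$. Hence $\rho(k)=H(k)+\ln2-\frac43+O(1/k)$.

**Theorem 3.1**
`Safe-Greedy` *has performance ratio at most* $947/840<1.128$ *for the Steiner tree problem in unweighted quasi-bipartite graphs.*

We derive this from the following bound.

**Theorem 3.2**
*Let $x$ be any base of a linearly represented $k$-polymatroid. Then* `Safe-Greedy` *returns a spanning set with at most $\sum_{v\in S}\rho(x_v)$ elements. In particular, it approximates a minimum cardinality spanning set within $\rho(k)$.*

*Proof of Theorem 3.1.* Let $X^*$ be a smallest spanning set and $x$ a base with support $X^*$. An optimal tree has length $n+\#X^*=\sum_{v\in X^*}(x_v+1)$. By Theorem 3.2, our tree has length at most $\sum_{v\in X^*}(x_v+\rho(x_v))$. So it suffices to show that

$$\rho(j)-1\le\frac{107}{840}\,(j+1)\qquad\text{for all }j\ge1 .$$

This is trivial for $j\le2$ and holds with equality for $j=7$. The other cases follow because $\delta_i\ge\frac17>\frac{107}{840}$ for $3\le i\le7$ and $\delta_i\le\frac19<\frac{107}{840}$ for $i\ge8$. □

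For the proof of Theorem 3.2 we regard a triple $(s,C,z)$ as an integer vector. It has one coordinate for $s$, one for the size of each piece, and one for each entry of $z$. Every coordinate $i$ counts vectors from a subspace $F_i$ with a fixed basis $E_i$. For the coordinate $s$ this subspace is $W$.

Let $p$ and $q$ be two such vectors with the same coordinates. The set $U$ of *steps from $q$ to $p$* has $|p_i-q_i|$ elements for each coordinate $i$. Each of them moves that coordinate by one towards $p_i$. We write $q+Z$ for the result of applying the steps in $Z\subseteq U$ to $q$.

Skew-symmetric matrices are understood to have zero diagonal, and $N[Z]$ denotes the principal submatrix of $N$ on $Z$. Our first lemma combines standard facts about linear delta-matroids.

**Lemma 3.3**
*If $p$ and $q$ are feasible, then there is a nonsingular skew-symmetric $U\times U$ matrix $N$ over an extension field such that, for all $Z\subseteq U$, the vector $q+Z$ is feasible if and only if $N[Z]$ is nonsingular.*

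*Proof.* Write the elements of $W$ as columns of length $n$. For each coordinate $i$, let $g_{i,1},g_{i,2},\dots$ be linear combinations of $E_i$ whose coefficients are independent indeterminates. With further indeterminates $t_{v,e,e'}$, let

$$\Omega:=\sum_{v\in S}\ \sum_{\{e,e'\}\subseteq E_v}t_{v,e,e'}\,\bigl(e\,e'^{\,T}-e'e^{T}\bigr).$$

For a nonnegative integer vector $r$ with coordinate sum $|r|$, let $B_r$ be the matrix with columns $g_{i,h}$ for all $i$ and $h\le r_i$. Put

$$M_r:=\begin{pmatrix}\Omega&B_r\\-B_r^T&0\end{pmatrix}.$$

We claim that $M_r$ is nonsingular if and only if $r$ is feasible. Both fail if $n+|r|$ is odd, so let it be even.

The Pfaffian of a matrix $\sum_h(a_hb_h^T-b_ha_h^T)$ of order $2d$ is the sum, over all sets of $d$ indices $h$, of the determinants with columns $a_h,b_h$ (see [17]). The matrix $M_r$ has this form, with one term for each summand of $\Omega$ and one for each column of $B_r$. A nonzero determinant must use all terms of the second kind. Hence

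$$\operatorname{Pf}M_r=\sum_Y\pm\,t^Y\det(B_r,Y).$$

Here $Y$ runs over the sets of $(n-|r|)/2$ summands of $\Omega$, the monomial $t^Y$ is the product of their indeterminates, and $(B_r,Y)$ is $B_r$ extended by their vectors $e,e'$. The monomials are distinct, so $M_r$ is nonsingular if and only if one of the determinants is nonzero. By multilinearity, this is the case if and only if a basis witnessing the feasibility of $r$ can be chosen from the sets $E_i$ and $E_v$. Again by multilinearity, such a witness exists whenever any witness does. This proves the claim.

Now let $M:=M_{\max(p,q)}$, and let $P$ and $Q$ be the index sets of its submatrices $M_p$ and $M_q$. Identify $U$ with $P\triangle Q$. For $Z\subseteq U$, the matrix $M[Q\triangle Z]$ is $M_{q+Z}$ up to renaming indeterminates.

The principal pivot theorem [2, 20] states that if $M$ is skew-symmetric and $M[Q]$ is nonsingular, then there is a skew-symmetric $M'$ on the same index set such that $M'[Z]$ is nonsingular exactly when $M[Q\triangle Z]$ is. Take $N:=M'[U]$. It is nonsingular because $q+U=p$ is feasible. □

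Every row of $N$ has a nonzero entry off the diagonal. So every step $u$ from $q$ to $p$ has a *partner* $u'\ne u$ such that $q+\{u,u'\}$ is feasible. In particular, the feasible vectors form a jump system in the sense of [3].

We use partners to repair a completion after new pieces have been chosen. The *levels* of $z$ are the pairs $(v,i)$ with $3\le i\le z_v$. Let $L(z,z')$ be the number of levels of $z$ that are not levels of $z'$. We say that these levels are *lost*.

**Lemma 3.4**
*Let $(s,C,z)$ and $(s',C\cup A,w)$ be feasible, where $z$ and $w$ are clean and $s'\le s$. Then there is a clean $z'$ such that $(s',C\cup A,z')$ is feasible and*

$$L(z,z')\le\|A\|+s-s'.$$

*Proof.* We walk from the first triple towards the second, with the pieces of $A$ starting at size 0. Suppose that the current vector has first coordinate $\bar s$ and last part $\bar z$, and that the pieces of $A$ have current total size $a$. Define

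$$h:=L(z,\bar z)+\#\{v\mid\bar z_v=1\}-a-(s-\bar s).$$

Initially $h=0$. A step in the first coordinate or in a piece of $A$ lowers $h$ by one. So does a step that moves an entry of $\bar z$ away from 1. No step raises $h$ by more than one, because a step that loses a level ends at a value of at least 2.

As long as $\bar s\neq s'$, or $a\ne\|A\|$, or $\bar z$ is not clean, some step towards the target lowers $h$. In the last case this holds because $w$ is clean. Take such a step together with a partner. The new vector is feasible and closer to the target, and $h$ has not increased. When the walk stops, $z':=\bar z$ is clean, and $h\le0$ is the asserted inequality. □

**Lemma 3.5**
*At the beginning of phase $j$, all entries of all completions of $C$ are at most $j$. At its end they are at most $j-1$.*

*Proof.* The first statement is clear for $j=k$, so it suffices to derive the second from the first. Let $C$ be the multiset at the beginning of the phase, $C\cup A$ the one at its end, and $z$ a completion of $C\cup A$. Adding the sizes of the pieces of $A$ to the corresponding entries of $z$ gives a completion of $C$. Thus all entries of $z$ are at most $j$. If $z_v=j$, then the piece $(v,j)$ could still be added safely, and the phase would not have ended. □

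The next lemma shows what the swaps achieve. Without them we could only conclude that $T\le jm$.

**Lemma 3.6**
*Let $j\ge4$ be even, and suppose that phase $j$ extends $C$ to $C\cup A$ with $\#A=m$. If a completion $z$ of $C$ has $T$ entries equal to $j$, then $2T\le(j+1)m$.*

*Proof.* By Lemma 3.4, there is a completion $z'$ of $C\cup A$ with $L(z,z')\le jm$. By (1), we may replace its entries 2 by 0, which does not change $L(z,z')$. By Lemma 3.5, its nonzero entries now lie between 3 and $j-1$. Let

$$\Lambda:=\{v\mid z_v=j,\ z'_v=j-1\},\qquad D:=\{v\mid z_v\text{ odd},\ z'_v=0\}.$$

An element with $z_v=j$ loses one level if it belongs to $\Lambda$, and at least two otherwise. An element of $D$ has $z_v\ge3$, so it loses at least one level. It also has $z_v\ne j$, since $j$ is even. Therefore

$$2T-\#\Lambda+\#D\le jm.\tag{2}$$

It remains to show that $\#\Lambda\le m+\#D$.

Define $\tilde z_v:=z_v\bmod2$ if $z'_v=0$, and $\tilde z_v:=z_v$ otherwise. By (1), the vector $p:=(\sigma,C,\tilde z)$ is feasible. Let $q:=(\sigma,C\cup A,z')$, and let $N$ be the matrix from Lemma 3.3. There are three kinds of steps from $q$ to $p$:

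- (a) steps at entries with $z'_v\ge3$;
- (b) $j$ downward steps for each piece of $A$;
- (c) one upward step for each $v\in D$.

Each $v\in\Lambda$ has exactly one step. It is of kind (a) and raises the entry to $j$. We identify $v$ with this step. Since $N$ is nonsingular, the submatrix formed by the columns $\Lambda$ has rank $\#\Lambda$. We bound this rank by looking at the rows.

*The rows of kind (a) are zero.* Suppose that $N_{u\lambda}\ne0$ for a step $u$ of kind (a) and some $\lambda\in\Lambda$. Then $u\ne\lambda$, so the two steps belong to different coordinates, and $q+\{u,\lambda\}$ is feasible. The step $u$ leaves its entry at a value of at least 2. We have thus found a completion of $C\cup A$ with an entry $j$, contrary to Lemma 3.5.

*The $j$ rows of a piece of $A$ have rank at most one.* Otherwise there are two steps $u,u'$ of this piece and $\lambda,\lambda'\in\Lambda$ with

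$$\mu:=N_{u\lambda}N_{u'\lambda'}-N_{u\lambda'}N_{u'\lambda}\ne0 .$$

Let $Z:=\{u,u',\lambda,\lambda'\}$. We have just seen that $N_{\lambda\lambda'}=0$, so $\det N[Z]=\mu^2$ and $q+Z$ is feasible. In $q+Z$ the entries at $\lambda$ and $\lambda'$ equal $j$. The piece has the even size $j-2$, so by (1) it can be omitted. Hence it is safe to replace this piece by $(\lambda,j)$ and $(\lambda',j)$: a completion is obtained from $z'$ by setting the entries at $\lambda$ and $\lambda'$ to zero. This swap contradicts the end of the phase.

Finally, there are only $\#D$ rows of kind (c). So $\#\Lambda\le m+\#D$, and (2) gives $2T\le(j+1)m$. □

*Proof of Theorem 3.2.* Give a level $(v,i)$ the *value* $\frac12-\delta_i$. These values lie between 0 and $\frac12$ and are non-decreasing in $i$. For a clean vector $z$, the total value of its levels is

$$\Gamma(z):=\sum_{v\in S}\Bigl(\frac{z_v}2-\rho(z_v)\Bigr).$$

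For a safe multiset $C$ define

$$\Phi(C):=\sum_{(v,j)\in C}\Bigl(\frac j2-1\Bigr)+\max\{\Gamma(z)\mid z\text{ is a completion of }C\}.$$

We first show that no phase decreases $\Phi$. Suppose that phase $j$ extends $C$ to $C\cup A$ with $\#A=m$. The sum in $\Phi$ grows by $m(\frac j2-1)$. Let $z$ be a completion of $C$ that maximizes $\Gamma$. Its entries are at most $j$ by Lemma 3.5. By Lemma 3.4, there is a completion $z'$ of $C\cup A$ that loses at most $jm$ of its levels.

If $j$ is odd, each lost level has value at most $\frac12-\frac1j$, so $\Gamma(z)-\Gamma(z')\le m(\frac j2-1)$.

If $j$ is even, the levels $(v,i)$ with $i<j$ have value at most $\frac12-\frac1{j-1}$. The $T$ levels $(v,j)$ exceed this bound by $\frac1{j-1}-\frac1{j+1}=\frac2{j^2-1}$. By Lemma 3.6,

$$\begin{aligned}\Gamma(z)-\Gamma(z')&\le jm\Bigl(\frac12-\frac1{j-1}\Bigr)+\frac{2T}{j^2-1}\\&\le\frac{jm}2-\frac{jm}{j-1}+\frac m{j-1}=m\Bigl(\frac j2-1\Bigr).\end{aligned}$$

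In both cases $\Phi(C\cup A)\ge\Phi(C)$.

Now let $C$ be the final multiset. All its completions have entries in $\{0,2\}$. This follows from Lemma 3.5, and is trivial if $k\le2$. So the maximum in $\Phi(C)$ is zero. Moreover, $(\sigma,C,0)$ is feasible by (1), as the algorithm requires. A witnessing basis contains $(n-\sigma-\|C\|)/2$ pairs. Its pieces and pairs span a subspace of codimension $\sigma$, so at most $\sigma$ further elements of $S$ are needed to span $W$. The output $ALG$ therefore satisfies

$$\#ALG\le\#C+\frac{n-\sigma-\|C\|}2+\sigma=\frac{n+\sigma}2-\Phi(C)\le\frac{n+\sigma}2-\Phi(\emptyset).\tag{3}$$

It remains to compare $\Phi(\emptyset)$ with the base $x$. Let $s$ be the number of entries 1 in $x$, and let $z$ arise from $x$ by setting them to zero. Then $z$ is clean and $(s,\emptyset,z)$ is feasible, so $s\ge\sigma$. Lemma 3.4 with $C=A=\emptyset$ gives a completion of $\emptyset$ that loses at most $s-\sigma$ levels of $z$. Hence $\Phi(\emptyset)\ge\Gamma(z)-(s-\sigma)/2$. Inserting this into (3) and using $n=s+\sum_vz_v$, we get

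$$\#ALG\le\frac{n+s}2-\Gamma(z)=s+\sum_{v\in S}\rho(z_v)=\sum_{v\in S}\rho(x_v).\qquad\square$$

## 4 Tightness

**Theorem 4.1**
*There is an unweighted quasi-bipartite instance with optimum* $840$ *on which* `Safe-Greedy` *may return a tree of length* $947$.

*Proof.* We adapt the grid construction of [11]. The terminals are a root and an array with 7 rows and 105 columns, so $n=735$. Partition the array into *blocks* as shown in Figure 2. Each block and each column gets a non-terminal, which is adjacent to its members and to the root.

| rows | size of the blocks | number of blocks |
|---|---|---|
| 1, 2 | 7 | 30 |
| 3, 4 | 5 | 42 |
| 5 | 3 | 35 |
| 6, 7 | 2 | 105 |

Figure 2: The blocks of the tight instance.

A set of non-terminals is spanning if and only if it covers the array. No non-terminal covers more than 7 positions, so the 105 columns are optimal. They give a tree of length $735+105=840$ and show that $\sigma=0$.

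Any collection of blocks from rows 1 to 5, each taken as a piece of its full size, is safe. Indeed, every column keeps at least two uncovered positions, so the columns provide a completion.

Phase 7 may thus choose the 30 blocks of size 7. Afterwards no non-terminal covers more than five new positions, so phase 7 ends and phase 6 makes no move. In the same way, phase 5 may choose the blocks of size 5, phase 4 makes no move, and phase 3 may choose the blocks of size 3. The final step may use the blocks of size 2 as its pairs. The output then consists of all 212 blocks, none of which is redundant. The resulting tree has length $735+212=947$. □

## 5 Running Time

The *linear matroid parity* problem asks whether a given list of pairs of vectors contains a sublist whose vectors form a basis. It can be decided, and a solution found, in deterministic polynomial time (see [9]).

**Theorem 5.1**
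`Safe-Greedy` *can be implemented in deterministic polynomial time. It solves $O(n^3(\#S)^3)$ linear matroid parity problems, each of dimension at most $2n$.*

*Proof.* We first test the feasibility of a vector $r$, where we may assume $|r|\le n$. Enlarge $W$ by new independent vectors $u_{i,h}$, one for each coordinate $i$ and each $h\le r_i$. List the pairs $\{u_{i,h},e\}$ with $e\in E_i$, and the pairs $\{e,e'\}\subseteq E_v$ with $v\in S$. A basis composed of such pairs uses every $u_{i,h}$ exactly once. As noted in the proof of Lemma 3.3, witnesses of feasibility can be chosen from the fixed bases. So this parity problem is solvable if and only if $r$ is feasible, and a solution gives a witness.

Next, let $C$ consist of pieces of size at least 3. Let $\sigma(C)$ be the least $s$ for which $(s,C,z)$ is feasible with a clean $z$, and let $\sigma(C):=\infty$ if there is none. Merging the pieces into $z$ shows that $\sigma(C)\ge\sigma(\emptyset)=\sigma$. Thus $C$ is safe if and only if equality holds.

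We compute $\sigma(C)$ by local improvement (cf. [19]). If $(n-\|C\|,C,0)$ is not feasible, then $\sigma(C)=\infty$. Otherwise we start from this triple and maintain a feasible triple $(s,C,z)$ with $z\in\{0,3\}^S$. We claim that if $s>\sigma(C)$, then one of the following is feasible:

- $(s-2,C,z)$, or
- $(s-1,C,z')$ for some $z'\in\{0,3\}^S$ that differs from $z$ in one entry.

By (1), there is a feasible target $(\sigma(C),C,w)$ with $w\in\{0,3\}^S$. Take a step towards it that lowers $s$, together with a partner. Whenever the last partner has raised an entry from 0 to 1, the target value of that entry is 3. In that case take the step that raises it to 2, again together with a partner.

This walk approaches the target, so it stops. Its last partner either lowers $s$ once more, or lowers an entry from 3 to 2, or raises an entry from 2 to 3. Apart from the first and the last step, the walk has only raised entries from 0 to 2. Replacing all entries 2 by 0 proves the claim.

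Hence $O(n\,\#S)$ feasibility tests determine $\sigma(C)$. Each move of the algorithm increases $\#C$ by one, so there are at most $n/3$ moves. There are at most $n$ phases. Each search for a move examines $O(n(\#S)^2)$ multisets. Multiplying these bounds gives the theorem. □

## 6 Concluding Remarks

The ratio $947/840$ extends to uniformly quasi-bipartite instances in which all lengths are powers of two. Subdivide each edge between terminals into two equal halves, and let $G_\ell$ consist of the edges of length at most $\ell$. Among the optimal trees, take one that minimizes the sum of the squared edge lengths. If two terminals have a common neighbor in $G_\ell$, where $\ell$ is a power of two, then the tree path between them lies in $G_\ell$. Otherwise an edge of length at least $2\ell$ could be replaced by at most two edges of length at most $\ell$. So this tree connects within $G_\ell$ all terminals that $G_\ell$ connects. The problem therefore splits into unweighted instances, namely the components of $G_\ell$ with the components of $G_{\ell/2}$ contracted.

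For arbitrary lengths our argument breaks down, because the repair in Lemma 3.4 may rearrange many pairs, and this is free only if they all cost the same. We do not know whether a ratio below $8/7$ can be achieved in all uniformly quasi-bipartite graphs.

The linear representation is used both in the algorithm and in Lemma 3.3. It remains open whether a ratio of $\rho(k)+\varepsilon$ is possible for $k$-polymatroids that are given only by a rank oracle.
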